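# Strong Convergence for Hierarchical Variational Inequalities and Fixed Point Problems in Reflexive Banach Spaces under a Relaxed Minty Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Gamma$ be the set of Minty solutions of a variational inequality that are fixed by finitely many Bregman quasi-nonexpansive mappings. Owolabi, Mewomo, Yao and Qin approximate a Bregman projection onto $\Gamma$. We extend their theorem to the problem of solving a second variational inequality over $\Gamma$. This includes a variational inequality constrained by fixed point problems with which it has no common solution. The space is reflexive, the mappings are closed, both operators are continuous, and the second is bounded on bounded sets. Our linesearch-free algorithm converges strongly if some point of $\Gamma$ satisfies the second Minty inequality up to an unknown multiple of a prescribed gauge of the residual. The limit solves the problem if the first operator is pseudo-monotone, or is quasi-monotone on the whole space and nonzero at the limit. A single gauge covers all problems that have a Minty solution, a Hölder error bound and a Hölder continuous second operator, whatever the exponents. The gauge condition cannot simply be deleted: in $\mathbb R^3$, no deterministic method using operator values converges to a solution for all monotone Lipschitz problems of this type.

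**Keywords.** Bregman distance; Fixed point constraints; Hierarchical variational inequalities; Quasi-monotone operators; Strong convergence.

## 1. Introduction

Throughout, $X$ is a real reflexive Banach space with dual $X^*$, and $C\subset X$ is nonempty, closed and convex. For $B:C\to X^*$ and a convex set $K\subset C$, write
$$VI(K,B)=\{x\in K:\langle Bx,r-x\rangle\ge0\ \ \forall r\in K\},$$
$$VI(K,B)^m=\{x\in K:\langle Br,r-x\rangle\ge0\ \ \forall r\in K\}.$$
These are the solution sets of the variational inequality and of its dual, or Minty, problem. For continuous $B$ the second set lies in the first, and they coincide if $B$ is also pseudo-monotone. Given mappings $T_1,\dots,T_N:C\to X$ with common fixed point set $F$, put
$$\Gamma=VI(C,B)^m\cap F,\qquad \Omega=VI(C,B)\cap F.$$

The methods of Korpelevich [8] and Tseng [15] were designed for monotone Lipschitz operators. Iusem and Svaiter [7] avoided the Lipschitz condition by a search along a segment. Ye and He [20] showed that, in finite dimensions, a dual solution can replace monotonicity if all separating half-spaces are kept. Liu and Yang [9] obtained weak convergence for quasi-monotone operators in Hilbert spaces.

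Owolabi, Mewomo, Yao and Qin [12] combined an inertial Tseng step with the hybrid step
$$x_{n+1}=\Pi^g_{E_n\cap H_n}(x_1),$$
where $E_n,H_n$ are half-spaces and $\Pi^g$ is the Bregman projection of a strongly convex function $g$. Their Theorem 4.4 asserts that $x_n\to\Pi^g_\Gamma(x_1)$. It assumes that $B$ is quasi-monotone and uniformly continuous, that $\|B\cdot\|$ is weakly sequentially lower semicontinuous, that the $T_i$ are Bregman quasi-nonexpansive with $I-T_i$ demiclosed at zero, and that $\Gamma\ne\emptyset$. The assertion needs a proviso about zeros of $B$; see Example 5.1. Later work treats self-adaptive steps for uniformly continuous quasi-monotone operators [17, 22], and common solutions of countably many fixed point, equilibrium and monotone problems [16].

The theorem of [12] has two structural limits. First, $\Gamma\neq\emptyset$ requires the variational inequality on $C$ to have a solution that already lies in $F$. If the fixed point constraints exclude all such solutions, one wants a point of $VI(F,B)$, and the theorem gives nothing. Second, it selects from $\Gamma$ only by the strongly monotone operator $\nabla g-\nabla g(x_1)$. Both limits lead to the hierarchical problem
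$$\text{find }\ \bar x\in VI(\Gamma,A),\tag{1.1}$$
where $A:C\to X^*$ is a second operator.

For strongly monotone $A$, problems of this type are solved by hybrid steepest descent [19] or, for gradients, by outer approximation [2]. Without strong monotonicity, the results we know concern monotone problems in Hilbert or Euclidean spaces. They either describe cluster points [6], or obtain convergence of the whole sequence by tying the parameters to a growth condition on the constraints [1, 4, 10, 18]. This suggests a question.

*Can the theorem of [12] be extended to (1.1), with strong convergence, without monotonicity and without knowledge of growth constants?*

We answer it in terms of a computable residual $\varrho$ whose zero set is $\Omega$. The user fixes a gauge $\omega$, which may tend to zero arbitrarily slowly. We assume that some $p\in\Gamma$ satisfies
$$\langle Aw,p-w\rangle\le\kappa\,\omega(\varrho(w))\tag{1.2}$$
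on each bounded subset of $C$, with an unknown constant $\kappa$. Under the continuity and closedness conditions of Assumption 3.1, we prove the following.

1. Condition (1.2) implies strong convergence. The limit solves (1.1) if $B$ is pseudo-monotone, or is quasi-monotone on $X$ and nonzero at the limit. The case $A=0$ gives the corrected conclusion of [12] (Theorem 4.3).
2. For the data of [12], the hypothesis $\Gamma\ne\emptyset$ is the case $\kappa=0$ of an inequality that suffices for convergence to a point of $VI(F,B)$ (Corollary 4.5).
3. Under the regularity used in [12] and a solvability condition, a suitable gauge always exists. With any gauge, weak cluster points of the best iterates solve (1.1) (Theorem 4.8).
4. Under those assumptions alone, no deterministic method using operator values converges to a solution on every problem, even in $\mathbb R^3$ (Theorem 5.4).

Section 2 collects the tools, and Section 3 states the algorithm. Section 4 proves convergence. Section 5 contains examples and the impossibility theorem, and Section 6 concludes.

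## 2. Preliminaries

We write $\to$ for norm convergence, $\rightharpoonup$ for weak convergence, and $a_+=\max\{a,0\}$. Fix a convex, Fréchet differentiable function $g:X\to\mathbb R$, with Bregman distance
$$D_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle.$$
We always assume:

**(G1)** $g$ is bounded on bounded sets, and $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.

**(G2)** If $D_g(x,y_n)\to0$ or $D_g(y_n,x)\to0$, then $y_n\to x$.

Then $g$ is strictly convex, and $\nabla g$ is continuous and bounded on bounded sets. The functions used in [12] qualify. Every reflexive space carries such a function. Indeed, it has an equivalent norm that is locally uniformly rotund and Fréchet differentiable [5, Chapter VII]. For $g=\frac12\|\cdot\|^2$ in that norm, (G2) follows from $D_g(x,y)\ge g(x)+g(y)-2g(\frac{x+y}2)$.

For a nonempty closed convex set $P$ and $\xi\in X^*$, let $R_P(\xi)$ be the unique minimizer of $g-\langle\xi,\cdot\rangle$ over $P$. The Bregman projection is $\Pi^g_P(x)=R_P(\nabla g(x))$.

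**Definition 2.1.** An operator $H$ is

(i) *monotone* if $\langle Hx-Hy,x-y\rangle\ge0$, and *strongly monotone* if this quantity is at least $\mu\|x-y\|^2$ for a fixed $\mu>0$;

(ii) *pseudo-monotone* if $\langle Hx,y-x\rangle\ge0$ implies $\langle Hy,y-x\rangle\ge0$;

(iii) *quasi-monotone* if $\langle Hx,y-x\rangle>0$ implies $\langle Hy,y-x\rangle\ge0$.

Here $x,y$ range over the domain of $H$.

**Definition 2.2.** A mapping $T:C\to X$ with fixed point set $F(T)$ is *Bregman quasi-nonexpansive* if $D_g(q,Tx)\le D_g(q,x)$ for all $q\in F(T)$ and $x\in C$. We call it *closed* if $x_n\to x$ and $Tx_n\to x$ imply $Tx=x$. We write $\hat F(T)$ for the set of weak limits of sequences in $C$ with $x_n-Tx_n\to0$.

The condition $\hat F(T)=F(T)$ of [12] implies closedness. The inequality $D_g(r,Tx)\le D_g(r,x)$ is affine in $r$, and for $x=r$ it forces $Tr=r$. Hence the fixed point set of a Bregman quasi-nonexpansive mapping is closed and convex. The same then holds for $F$ and $\Gamma$.

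**Lemma 2.3.** *Let $P$ be closed and convex, $x\in P$, $a\in X^*$ and $u=R_P(\nabla g(x)-a)$. Then*
$$\langle a,u-r\rangle\le\langle\nabla g(u)-\nabla g(x),r-u\rangle\qquad\forall r\in P.\tag{2.1}$$
*Moreover, $\langle a,x-u\rangle\ge D_g(x,u)+D_g(u,x)$, and $u=x$ if and only if $\langle a,r-x\rangle\ge0$ for all $r\in P$.*

*Proof.* Inequality (2.1) is the necessary and sufficient optimality condition for $u$. Substituting $r=x$ gives the second claim, and substituting $u=x$ gives the third. □

The next lemma is a standard stability property of Bregman projections; compare [13].

**Lemma 2.4.** *Let $P_1\supset P_2\supset\cdots$ be closed convex sets with nonempty intersection $P$, and let $\xi_n\to\xi$. Then $R_{P_n}(\xi_n)\to R_P(\xi)$.*

*Proof.* Call these points $u_n$ and $u$. Since $u\in P_n$,
$$g(u_n)\le g(u)+\langle\xi_n,u_n-u\rangle.$$
By (G1), $\{u_n\}$ is bounded. Each weak subsequential limit lies in $P$ and, by lower semicontinuity, minimizes $g-\langle\xi,\cdot\rangle$ there. Thus $u_n\rightharpoonup u$. The displayed inequality now gives $\limsup g(u_n)\le g(u)$. Hence $D_g(u_n,u)\to0$, and (G2) applies. □

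The following is a form of the limit argument in [9] and [12, Lemma 4.3].

**Lemma 2.5.** *Let $H:X\to X^*$ be continuous and quasi-monotone. Let $v_n\rightharpoonup v$, and let $r\in X$ satisfy $\limsup\langle Hv_n,v_n-r\rangle\le0$. If $H$ is monotone or $\liminf\|Hv_n\|>0$, then $\langle Hr,r-v\rangle\ge0$.*

*Proof.* Otherwise there is $c>0$ with $\langle Hr,v_n-r\rangle>c$ for large $n$. For monotone $H$ this contradicts the hypothesis directly.

In the other case, continuity at $r$ and boundedness of $\{v_n\}$ give $\delta>0$ such that $\langle Hr',v_n-r'\rangle>0$ for all large $n$ and all $\|r'-r\|\le\delta$. Quasi-monotonicity gives $\langle Hv_n,v_n-r'\rangle\ge0$. Varying $r'$ yields $\langle Hv_n,v_n-r\rangle\ge\delta\|Hv_n\|$, again a contradiction. □

## 3. Proposed Method

**Assumption 3.1.**

(a) $A,B:C\to X^*$ are continuous, and $A$ is bounded on bounded sets.

(b) $T_1,\dots,T_N:C\to X$ are closed and Bregman quasi-nonexpansive.

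For $w\in C$ define the residual
$$\varrho(w)=\|w-R_C(\nabla g(w)-Bw)\|+\max_i\|w-T_iw\|.$$
By Lemma 2.3, $\varrho(w)=0$ exactly when $w\in\Omega$.

**Definition 3.2.** A *gauge* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$ and satisfies $\lim_{s\downarrow0}\omega(s)=\omega(0)=0$. A point $p\in\Gamma$ is an *$\omega$-dual solution* if, for every bounded $W\subset C$, there is $\kappa\ge0$ such that (1.2) holds for all $w\in W$.

Our default gauge is $\omega_0(s)=1/\log(2+1/s)$.

---

**Algorithm 3.3.**

**Step 0:** Choose $x_0\in X$ and a gauge $\omega$. Set $P_1=C$, $Q_1=X$, $t_1=\lambda_1=\kappa_1=1$ and $n=1$.

**Step 1:** Compute $x_n=\Pi^g_{P_n\cap Q_n}(x_0)$.

**Step 2:** Compute
$$u_n=R_{P_n}(\nabla g(x_n)-Ax_n),\qquad w_n=x_n+t_n(u_n-x_n),$$
and put $\alpha_n=\langle Ax_n,x_n-u_n\rangle$.

**Step 3:** Compute
$$y_n=R_C(\nabla g(w_n)-Bw_n),\qquad z_n=w_n+\lambda_n(y_n-w_n),$$
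and put $\beta_n=\langle Bw_n,w_n-y_n\rangle$ and $\varrho_n=\varrho(w_n)$.

**Step 4:** Set
$$P_{n+1}=\{r\in P_n:\langle Bz_n,r-z_n\rangle\le0,\ \ D_g(r,T_iw_n)\le D_g(r,w_n)\ \ \forall i\},$$
$$Q_{n+1}=\{r\in Q_n:\langle Aw_n,r-w_n\rangle\le\tfrac14t_n\alpha_n+\kappa_n\omega(\varrho_n)\}.\tag{3.1}$$
Stop if $P_{n+1}=\emptyset$.

**Step 5:** Set $\kappa_{n+1}=\kappa_n$ and
$$\lambda_{n+1}=\begin{cases}\lambda_n/2,&\text{if }\langle Bz_n,w_n-y_n\rangle<\beta_n/2,\\ \lambda_n,&\text{otherwise,}\end{cases}$$
$$t_{n+1}=\begin{cases}t_n/2,&\text{if }\langle Aw_n,x_n-u_n\rangle<\alpha_n/2\text{ and }\varrho_n\le\alpha_n,\\ t_n,&\text{otherwise.}\end{cases}$$

**Step 6 (restart):** If no $r\in P_{n+1}\cap Q_{n+1}$ satisfies $D_g(r,x_0)\le\kappa_n$, reset $Q_{n+1}=X$, $t_{n+1}=1$ and $\kappa_{n+1}=2\kappa_n$.

Increase $n$ by one and return to Step 1.

---

By Lemma 2.3, $\alpha_n,\beta_n\ge0$. We measure the error at iteration $n$ by
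$$\varepsilon_n=\alpha_n+\varrho_n+\|\nabla g(u_n)-\nabla g(x_n)\|.$$

**Remark 3.4.**

(i) Evaluation on a segment comes from [7], and the accumulation of half-spaces from [14, 20]. For $A=0$ the method is a shrinking projection scheme of a familiar kind.

(ii) The new ingredient is (3.1), together with the restart. The point $w_n$ need not lie in $\Gamma$, so the usual inequality $\langle Aw_n,r-w_n\rangle\le0$ may exclude every solution of (1.1). We relax it according to the residual, in the spirit of penalty methods [1], and Step 6 finds the multiplier.

(iii) No linesearch and no constant of the problem is needed. An iteration costs more than in [12], since Steps 1 and 2 project onto $C$ intersected with a growing number of half-spaces.

## 4. Convergence Analysis

Assumption 3.1 is in force throughout this section.

**Lemma 4.1.** *We have $\Gamma\subset P_n$ for all $n$, so the algorithm never stops if $\Gamma\ne\emptyset$. For each $p\in\Gamma$ there is a bounded convex set $W_p\subset C$ such that, whenever $p\in Q_n$,*
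$$D_g(x_n,x_0)\le D_g(p,x_0)\quad\text{and}\quad x_n,u_n,w_n\in W_p.$$

*Proof.* The sets $P_n,Q_n$ are closed and convex. Step 6 ensures that $P_n\cap Q_n\ne\emptyset$ whenever $P_n\neq\emptyset$. Since $w_n,z_n\in C$, every point of $\Gamma$ satisfies the inequalities defining $P_{n+1}$.

If $p\in Q_n$, Step 1 gives the stated inequality. By (G1), it bounds $x_n$ independently of $n$, and hence also $\xi_n=\nabla g(x_n)-Ax_n$. Then (G1) and $g(u_n)\le g(p)+\langle\xi_n,u_n-p\rangle$ bound $u_n$. Take for $W_p$ the intersection of $C$ with a large ball. □

The next lemma needs no solvability assumption.

**Lemma 4.2.** *Suppose that the algorithm never stops and restarts only finitely often. Then $\varepsilon_n\to0$, and $x_n$ converges strongly to a point $\bar x$ such that*
$$\bar x\in\Omega\quad\text{and}\quad\langle A\bar x,q-\bar x\rangle\ge0\quad\forall q\in\Gamma.\tag{4.1}$$

*Proof.* We divide the proof into three steps.

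*Step 1: all the sequences converge.* Suppose there is no restart at iterations $n\ge n_0$. From then on $\kappa_n=\kappa$ is constant, and $Q_n$ and $t_n$ are nonincreasing. For $n>n_0$, the sets
$$\{r\in P_n\cap Q_n:D_g(r,x_0)\le\kappa\}$$
are nonempty, nested and weakly compact. Hence $L=\bigcap_{n\ge n_0}(P_n\cap Q_n)$ is nonempty. Put $P=\bigcap_nP_n$. Two applications of Lemma 2.4 give
$$x_n\to\bar x=\Pi_L^g(x_0),\qquad u_n\to\bar u=R_P(\nabla g(\bar x)-A\bar x).$$
Let $\bar t=\lim t_n$ and $\bar\lambda=\lim\lambda_n$. Then $w_n\to\bar w=\bar x+\bar t(\bar u-\bar x)$, and $\bar w\in P$ by convexity. By Lemma 2.4 again,
$$y_n\to\bar y=R_C(\nabla g(\bar w)-B\bar w),\qquad z_n\to\bar z=\bar w+\bar\lambda(\bar y-\bar w).$$

*Step 2: $\bar w\in\Omega$ and $\varrho_n\to0$.* Since $\bar w\in P_{n+1}$,
$$D_g(\bar w,T_iw_n)\le D_g(\bar w,w_n)\to0.$$
By (G2), $T_iw_n\to\bar w$. Closedness gives $\bar w\in F$.

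Suppose $\bar y\ne\bar w$. By Lemma 2.3, $\beta_n\to\beta>0$. If $\lambda_n$ were halved infinitely often, then $\bar z=\bar w$ and
$$\langle Bz_n,w_n-y_n\rangle-\beta_n/2\to\beta/2>0,$$
which rules out halving for large $n$. So halving occurs only finitely often. Therefore $\bar\lambda>0$ and
$$\langle B\bar z,\bar w-\bar z\rangle=\bar\lambda\langle B\bar z,\bar w-\bar y\rangle\ge\bar\lambda\beta/2>0.$$
But $\bar w\in P_{n+1}$ gives $\langle Bz_n,\bar w-z_n\rangle\le0$ for all $n$, a contradiction. Thus $\bar y=\bar w$, and both claims follow.

*Step 3: $\bar u=\bar x$.* Suppose not. Since $\bar x\in P$, Lemma 2.3 gives $\alpha_n\to\alpha>0$. Hence $\varrho_n\le\alpha_n$ for large $n$. If $t_n$ were halved infinitely often, then $\bar w=\bar x$ and $\langle Aw_n,x_n-u_n\rangle\to\alpha$, which again rules out halving for large $n$. Therefore $\bar t>0$, and $\langle Aw_n,x_n-u_n\rangle\ge\alpha_n/2$ for large $n$. It follows that
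$$\langle A\bar w,\bar x-\bar w\rangle\ge\bar t\alpha/2.$$
On the other hand, $\bar x\in Q_{n+1}$ for $n\ge n_0$, and $\kappa\,\omega(\varrho_n)\to0$. So (3.1) gives
$$\langle A\bar w,\bar x-\bar w\rangle\le\bar t\alpha/4,$$
a contradiction.

Thus $\bar x=\bar u=\bar w\in\Omega$ and $\varepsilon_n\to0$. Lemma 2.3 gives $\langle A\bar x,r-\bar x\rangle\ge0$ for all $r\in P$, and $P\supset\Gamma$. □

**Theorem 4.3.** *Let $X$ be reflexive, let $g$ be as in Section 2, and let Assumption 3.1 hold. Suppose that an $\omega$-dual solution exists for the gauge used in Algorithm 3.3.*

(i) *The sequence $\{x_n\}$ converges strongly to a point $\bar x$ satisfying (4.1).*

(ii) *Suppose that $B$ is pseudo-monotone, or that $B$ is continuous and quasi-monotone on $X$ and $B\bar x\ne0$. Then $\bar x\in VI(\Gamma,A)$.*

(iii) *If $A=0$, the existence hypothesis says exactly that $\Gamma\ne\emptyset$, and in both cases of (ii) we have $\bar x=\Pi^g_\Gamma(x_0)$.*

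*Proof.* (i) Let $p$ be an $\omega$-dual solution. Choose $\kappa^*\ge D_g(p,x_0)$ such that (1.2) holds on $W_p$ with $\kappa=\kappa^*$.

Suppose that $p\in Q_n$ and $\kappa_n\ge\kappa^*$. By Lemma 4.1, $w_n\in W_p$, so
$$\langle Aw_n,p-w_n\rangle\le\kappa_n\omega(\varrho_n).$$
Thus $p$ belongs to both sets formed in Step 4. Since $D_g(p,x_0)\le\kappa_n$, there is no restart at iteration $n$.

If there were infinitely many restarts, some index $m$ would have $Q_m=X$ and $\kappa_m\ge\kappa^*$. By induction there would be no restart from $m$ on, a contradiction. Hence Lemma 4.2 applies.

(ii) By (4.1), it suffices to show that $\bar x\in VI(C,B)^m$. This is immediate for pseudo-monotone $B$. In the other case, apply Lemma 2.5 to the constant sequence $v_n=\bar x$ and each $r\in C$.

(iii) If $A=0$, every point of $\Gamma$ is an $\omega$-dual solution, and $Q_n=X$ for all $n$. Lemma 4.1 gives $D_g(\bar x,x_0)\le D_g(p,x_0)$ for all $p\in\Gamma$. By (ii), $\bar x\in\Gamma$. □

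We now give conditions under which the default gauge suffices.

**Proposition 4.4.** *A point $p\in VI(\Gamma,A)^m$ is an $\omega_0$-dual solution in each of the following cases.*

(a) *$A$ is monotone or is Hölder continuous on bounded sets, and for each bounded $W\subset C$ there are $c,\nu>0$ with $\operatorname{dist}(w,\Gamma)\le c\varrho(w)^\nu$ on $W$.*

(b) *$X=\mathbb R^d$ is Euclidean, $g=\frac12\|\cdot\|^2$, the data $C,A,B,T_i$ are semialgebraic, the $T_i$ are continuous, and $\Omega=\Gamma$.*

(c) *$A$ is monotone, $B=0$, and $T_i=\Pi^g_{K_i}$ for closed convex sets $K_i$. Moreover, $-Ap=\zeta_0+\dots+\zeta_N$, where $\zeta_0$ is normal to $C$ at $p$ and $\zeta_i$ is normal to $K_i$ at $p$.*

*Proof.* Put $\phi(w)=\langle Aw,p-w\rangle$. This function is bounded on bounded sets, and $\min\{1,s^\nu\}\le c_\nu\omega_0(s)$ for every $\nu>0$. So it suffices to bound $\phi$, on each bounded set, by a multiple of a positive power of $\varrho$.

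(a) Let $q$ be a point of $\Gamma$ nearest to $w$. It stays in a bounded set when $w$ does. If $A$ is monotone, then $p\in VI(\Gamma,A)$ gives
$$\phi(w)\le\langle Ap,p-w\rangle\le\langle Ap,q-w\rangle\le\|Ap\|\operatorname{dist}(w,\Gamma).$$
If $A$ is Hölder continuous on bounded sets, so is $\phi$, and $\phi(q)\le0$. In both cases the error bound finishes the proof.

(b) We use the Łojasiewicz inequality [3, Section 2.6]. If $f,h$ are continuous semialgebraic functions on a compact semialgebraic set and $h$ vanishes wherever $f$ does, then $|h|^k\le c|f|$ for some $k,c>0$. Apply it to $f=\varrho$ and $h=\phi_+$ on the intersection of $C$ with a closed ball.

(c) Since $w\in C$ and $T_iw\in K_i$,
$$\phi(w)\le\sum_{i=0}^N\langle\zeta_i,w-p\rangle\le\sum_{i=1}^N\langle\zeta_i,w-T_iw\rangle\le\varrho(w)\sum_{i=1}^N\|\zeta_i\|.\qquad\square$$

The next corollary concerns the data $(C,B,T_i)$ of [12]. The hypothesis $\Gamma\ne\emptyset$ of that paper is precisely (4.2) with $\kappa=0$.

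**Corollary 4.5.** *Let $B$ be bounded on bounded sets. Suppose that there is $p\in F$ such that each bounded $W\subset C$ admits $\kappa\ge0$ with*
$$\langle Bw,p-w\rangle\le\kappa\,\omega\big(\max_i\|w-T_iw\|\big)\qquad\forall w\in W.\tag{4.2}$$

(i) *Algorithm 3.3, with the pair $(A,B)$ replaced by $(B,0)$, converges strongly to a point of $VI(F,B)$.*

(ii) *Let $C$ be bounded. Run the algorithm with the pair $(0,B)$, and switch to (i) if it stops. The iterates converge strongly to a point of $VI(F,B)$. If $\Gamma\ne\emptyset$, there is no switch, and Theorem 4.3 with $A=0$ describes the limit.*

*Proof.* For the pair $(B,0)$, both $\Gamma$ and $\Omega$ become $F$, and the residual becomes $\max_i\|w-T_iw\|$. So (i) follows from Theorem 4.3.

In (ii), suppose that the first run never stops. It has $Q_n=X$, and $D_g(\cdot,x_0)$ is bounded on $C$, so it restarts only finitely often. By Lemma 4.2 it converges to a point of $\Omega\subset VI(F,B)$. The last claim follows from Lemma 4.1. □

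We now drop the gauge condition and use regularity of the kind assumed in [12].

**Assumption 4.6.**

(a) $D_g(x,y)\ge\frac\tau2\|x-y\|^2$ for some $\tau>0$, $\nabla g$ is uniformly continuous on bounded sets, and $\hat F(T_i)=F(T_i)$ for all $i$.

(b) Each $H\in\{A,B\}$ is quasi-monotone on $X$ and uniformly continuous on bounded subsets of $X$. Either $H$ is monotone, or $\|H\cdot\|$ is weakly sequentially lower semicontinuous on $C$.

(c) $\Omega=\Gamma$, and there is $p\in VI(\Gamma,A)$ with $Ap\ne0$ or $p\in VI(C,A)^m$.

If $A$ and $B$ are pseudo-monotone, (c) says only that (1.1) is solvable. We again write $\phi(w)=\langle Aw,p-w\rangle$. Under (a), Lemma 2.3 and $\Gamma\subset P_n$ give
$$\tau\|x_n-u_n\|^2\le\alpha_n,\qquad\langle Ax_n,x_n-r\rangle\le\varepsilon_n(1+\|r-u_n\|)\quad\forall r\in\Gamma.\tag{4.3}$$

**Lemma 4.7.** *Let Assumption 4.6 hold.*

(i) *If $v_n\in C$, $v_n\rightharpoonup v$ and $\varrho(v_n)\to0$, then $v\in\Gamma$.*

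(ii) *If $\{j_k\}$ is any sequence of indices with $\varepsilon_{j_k}\to0$ and $x_{j_k}\rightharpoonup v$, then $v\in VI(\Gamma,A)$.*

(iii) *If $\{v_n\}\subset C$ is bounded and $\varrho(v_n)\to0$, then $\limsup\phi(v_n)\le0$.*

*Proof.* Let $H\in\{A,B\}$, let $K\subset C$ be convex, and let $v_n\in C$ converge weakly to $v\in K$. Then
$$\limsup\langle Hv_n,v_n-r\rangle\le0\ \ \forall r\in K\quad\Longrightarrow\quad v\in VI(K,H).\tag{4.4}$$
Indeed, either $Hv=0$, or (b) and Lemma 2.5 give $v\in VI(K,H)^m$.

(i) By (a), $v\in F$. Put $v_n'=R_C(\nabla g(v_n)-Bv_n)$, so that $v_n-v_n'\to0$. By (b), $\{Bv_n\}$ is bounded. For $r\in C$, (2.1) gives
$$\langle Bv_n,v_n-r\rangle\le\langle Bv_n,v_n-v_n'\rangle+\langle\nabla g(v_n')-\nabla g(v_n),r-v_n'\rangle\to0.$$
By (4.4), $v\in\Omega=\Gamma$.

(ii) By (4.3), $w_{j_k}\rightharpoonup v$, so $v\in\Gamma$ by (i). Now use the second inequality in (4.3), and (4.4) with $K=\Gamma$.

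(iii) This is clear if $p\in VI(C,A)^m$. Otherwise choose $d\in X$ with $\langle Ap,d\rangle>0$. Pass to a weakly convergent subsequence that realizes the upper limit. By (i), its limit $v$ lies in $\Gamma$. For each $s>0$,
$$\langle Ap,v_n+sd-p\rangle\to\langle Ap,v-p\rangle+s\langle Ap,d\rangle>0.$$
Quasi-monotonicity gives $\phi(v_n+sd)\le0$ for large $n$. Since $\phi$ is uniformly continuous on bounded sets, letting $s\downarrow0$ proves the claim. □

**Theorem 4.8.** *Let Assumptions 3.1 and 4.6 hold.*

(i) *There is a gauge $\omega$, depending on the problem, for which $p$ is an $\omega$-dual solution. With this gauge, $\{x_n\}$ converges strongly to a point of $VI(\Gamma,A)$.*

(ii) *Let the gauge be arbitrary, and let $j(n)$ minimize $\varepsilon_j$ over $1\le j\le n$. Then $\varepsilon_{j(n)}\to0$, and every weak subsequential limit of $\{x_{j(n)}\}$ lies in $VI(\Gamma,A)$. If $A$ is strongly monotone, then $x_{j(n)}\to p$.*

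*Proof.* (i) For integers $m\ge\|p\|$ put
$$\psi_m(s)=\sup\{\phi(w):w\in C,\ \|w\|\le m,\ \varrho(w)\le s\}.$$
This function is nondecreasing and takes values in some interval $[0,M_m]$. By Lemma 4.7(iii), it tends to $0$ as $s\downarrow0$. Hence
$$\omega(s)=s+\sum_m\frac{\psi_m(s)}{2^m(1+M_m)}$$
is a gauge. For $w\in C$ with $\|w\|\le m$ we have $\phi(w)\le2^m(1+M_m)\,\omega(\varrho(w))$. Apply Theorem 4.3(i) and $\Omega=\Gamma$.

(ii) Suppose that $\inf_n\varepsilon_n>0$. By Lemma 4.2 there are infinitely many restarts. Put $W=W_p$. By (4.3) and uniform continuity of $\nabla g$ on $W$, there is $\eta>0$ such that
$$\max\{\alpha_n,\varrho_n\}\ge\eta\quad\text{whenever }x_n,u_n\in W.\tag{4.5}$$
Choose $t^*\in(0,1]$ such that
$$|\langle A(x+t(u-x))-Ax,x-u\rangle|\le\eta/2\quad\text{for }x,u\in W,\ 0\le t\le t^*.\tag{4.6}$$
By Lemma 4.7(iii), there is $s_0\in(0,\eta]$ such that $\phi(w)\le t^*\eta/8$ whenever $w\in W$ and $\varrho(w)<s_0$. Take an index $m$, immediately after a restart, with
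$$\kappa_m\ge D_g(p,x_0),\qquad\kappa_m\omega(s_0)\ge\sup_W\phi.$$

We show by induction that $p\in Q_n$ and $t_n\ge t^*/2$ for $n\ge m$, and that no further restart occurs. The first two properties hold at $m$. Assume them at $n$. Then $x_n,u_n,w_n\in W$ by Lemma 4.1. There are two cases.

- If $\varrho_n\ge s_0$, then $\phi(w_n)\le\kappa_n\omega(\varrho_n)$.
- If $\varrho_n<s_0$, then $\alpha_n\ge\eta$ by (4.5), so $\phi(w_n)\le t^*\eta/8\le t_n\alpha_n/4$.

In both cases $p$ satisfies (3.1), so there is no restart at iteration $n$. If $t_n$ is halved, then $\varrho_n\le\alpha_n$, so $\alpha_n\ge\eta$, and (4.6) forces $t_n>t^*$. Thus $t_{n+1}\ge t^*/2$. This completes the induction and contradicts the existence of infinitely many restarts.

Hence $\varepsilon_{j(n)}\to0$, and Lemma 4.7(ii) identifies the weak limits. If $A$ is strongly monotone, then (4.3) gives, for $j=j(n)$,
$$\mu\|x_j-p\|^2\le\varepsilon_j(1+\|p-u_j\|)+\langle Ap,p-x_j\rangle.$$
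Since $x_j-u_j\to0$, the sequence $\{x_{j(n)}\}$ is bounded. Its weak subsequential limits lie in $\Gamma$, so $\limsup_n\langle Ap,p-x_{j(n)}\rangle\le0$. Therefore $x_{j(n)}\to p$. □

With additional restarts we can prescribe the limit, as in [12].

**Corollary 4.9.** *Let Assumptions 3.1 and 4.6 hold, let $A$ be pseudo-monotone, and put $S=VI(\Gamma,A)$. Suppose that $p^*=\Pi^g_S(x_0)$ is an $\omega$-dual solution. Modify Step 6 to restart also when $\varepsilon_n\le1/\kappa_n$. Then restarts occur at infinitely many iterations $n_1<n_2<\cdots$, and $x_{n_k}\to p^*$.*

*Proof.* The set $S=VI(\Gamma,A)^m$ is nonempty, closed and convex. Lemmas 4.1, 4.2 and 4.7 are unaffected by the modification. Finitely many restarts would give $\varepsilon_n\to0$ with $\kappa_n$ eventually constant, which triggers another restart. So there are infinitely many, and $\kappa_n\to\infty$.

The induction in the proof of Theorem 4.3 shows that, for all large $n$, we have $p^*\in Q_n$ and the original test causes no restart. Thus $\varepsilon_{n_k}\to0$, and $D_g(x_{n_k},x_0)\le D_g(p^*,x_0)$ for large $k$. Lemma 4.7(ii) and lower semicontinuity give $x_{n_k}\rightharpoonup p^*$. Finally,
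$$D_g(x_{n_k},p^*)=D_g(x_{n_k},x_0)-D_g(p^*,x_0)-\langle\nabla g(p^*)-\nabla g(x_0),x_{n_k}-p^*\rangle.$$
The right side has nonpositive upper limit, so (G2) applies. □

## 5. Examples and Counterexamples

The first example shows that a proviso about zeros is needed, both in Theorem 4.3(ii) and in [12, Theorem 4.4].

**Example 5.1.** Let $X=\mathbb R$, $g(x)=x^2/2$, $C=[-1,1]$, $Bx=|x|$, $T_i=I$ and $A=0$. The hypotheses of [12] hold, with $\Gamma=\{-1\}$ and $\Omega=\{-1,0\}$. If all initial points and anchors are $0$, both our algorithm and that of [12] stay at $0\notin\Gamma$. The alternative $B\bar x=0$ appears in [12, Lemma 4.3], but is omitted when that lemma is applied.

**Example 5.2.** Let $X=\ell_2$, $g=\frac12\|\cdot\|^2$, $C=\{x:\|x\|\le2\}$ and $B=0$. Let $Ax=(3-\|x\|)x$ be the nonmonotone operator of [12, Example 5.2]. Fix a unit vector $p$, and let $T$ be the projection onto $\{x:\langle p,x\rangle\ge1\}$.

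Here $VI(C,A)=\{0\}$ does not meet $F$, so there is no common solution. For $w\in C$ and $a=\langle p,w\rangle$,
$$\langle Aw,p-w\rangle=(3-\|w\|)(a-\|w\|^2)\le3(a-a^2)_+\le3(1-a)_+=3\varrho(w).$$
Thus $p$ is an $\omega_0$-dual solution. Any $w\in VI(F,A)$ satisfies $a\ge\|w\|^2\ge a^2$ and $a\ge1$, so $w=p$. With the gauge $\omega_0$, Theorem 4.3 gives $x_n\to p$.

We finish by showing that no algorithm can remove the dependence on the problem in Theorem 4.8(i). The proof uses a resisting oracle in the sense of Nemirovski and Yudin [11]. Finite-budget lower bounds for zero-respecting bilevel methods are proved in [21]. Our statement concerns asymptotic convergence in a fixed dimension.

**Lemma 5.3.** *Let $\ell_j(x)=\langle a_j,x\rangle-b_j$ be a finite or infinite list of affine functions on $\mathbb R^3$, with $\|a_j\|+|b_j|\le2^{-j}$ for $j\ge1$. Let $s(x)\ge0$ be the unique solution of $s=\sum_j(\ell_j(x)-s)_+$. Put*
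$$Hx=\sum_j(\ell_j(x)-s(x))_+\,a_j,\qquad Z=\{x:\ell_j(x)\le0\ \ \forall j\}.$$

(i) *$H$ and $T=I-H$ are firmly nonexpansive, and $s(x)>0$ exactly when $x\notin Z$.*

(ii) *If $C\cap Z\ne\emptyset$, then the fixed point set of $T$ in $\mathbb R^3$ is $Z$, and $VI(C,H)=C\cap Z$.*

(iii) *Let $s_m,H_m$ be formed from the first $m$ functions. If $\ell_j(x)\le s_m(x)$ for all $j>m$, then $Hx=H_mx$.*

*Proof.* The function $s\mapsto s-\sum_j(\ell_j(x)-s)_+$ is continuous, strictly increasing and unbounded on $[0,\infty)$. At $0$ it vanishes if $x\in Z$ and is negative otherwise. This gives the existence, uniqueness and sign of $s(x)$. Uniqueness also gives (iii).

Write $\mu_j=(\ell_j(x)-s(x))_+$, so that $\sum_j\mu_j=s(x)$, and use primes for a second point $x'$. Since $(a_+-b_+)(a-b)\ge(a_+-b_+)^2$,
$$\langle Hx-Hx',x-x'\rangle\ge\sum_j(\mu_j-\mu_j')^2+(s(x)-s(x'))^2\ge\|Hx-Hx'\|^2.$$
The last step uses $\sum_j\|a_j\|^2\le1$. So $H$, and hence $I-H$, is firmly nonexpansive.

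Finally, $H$ vanishes on $Z$. For $q\in C\cap Z$ and $x\notin Z$,
$$\langle Hx,x-q\rangle\ge\sum_j\mu_j\ell_j(x)\ge s(x)^2>0.$$
This proves (ii). □

A *deterministic method* is any rule that, at step $n$, chooses a query point $q_n$ and an output $o_n$ as functions of $Tq_1,\dots,Tq_{n-1}$. No continuity, computability or memory restriction is imposed.

**Theorem 5.4.** *Let $X=\mathbb R^3$ be Euclidean, $g=\frac12\|\cdot\|^2$, $C=[-1,1]^3$, $A\equiv(0,1,0)$, $B=0$ and $N=1$. For every deterministic method there is a firmly nonexpansive $T:\mathbb R^3\to\mathbb R^3$ such that Assumptions 3.1 and 4.6 hold with $T_1=T|_C$, but the outputs do not converge to a point of $VI(\Gamma,A)$.*

*Proof.* We build the list in Lemma 5.3 while the method runs. Each query $q$ is answered by $q-H_mq$, where $m$ is the current length of the list. We will arrange that $s_m(q)>0$.

To *impose* an affine inequality $\ell\le0$ means to append a small positive multiple $\ell_j$ of $\ell$. We choose the multiple so that $\|a_j\|+|b_j|\le2^{-j}$, and so that $\ell_j(q)\le s_m(q)$ for every query $q$ already answered, with its own $m$. These are finitely many conditions with positive right sides, so they can be met. By Lemma 5.3(iii), the final mapping $T=I-H$ agrees with every answer.

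Write points as $(\xi_1,\xi_2,\xi_3)$ and put
$$h_k(\xi_1)=4^{-k}\big((-1)^k\xi_1-3\big).$$
On $[-1,1]$ we have $-1\le h_1<h_2<\dots<0$, and the unique minimizer of $h_k$ is $(-1)^{k+1}$.

The construction runs in phases $k=1,2,\dots$. At the start of phase $k$, impose $\xi_2\ge h_k(\xi_1)$. Set $I_0=[-1,1]$. At step $n$, do the following.

1. Choose a nondegenerate closed interval $I_n\subset I_{n-1}$ that does not contain the third coordinate of $q_n$. Impose the two inequalities expressing $\xi_3\in I_n$.
2. Answer the query. It violates one of these inequalities, so $s_m(q_n)>0$.
3. End the current phase $k$ if the first coordinate of $(-1)^{k+1}o_n$ exceeds $1/2$.

The interval $J=\bigcap_nI_n$ is nonempty, and $(0,0,c)\in C\cap Z$ for $c\in J$. Hence $\Gamma=\Omega=C\cap Z$ is nonempty and compact. The set $VI(\Gamma,A)$ consists of the minimizers of $\xi_2$ over $\Gamma$, so it is nonempty. Since $T$ is nonexpansive and $A$ is a nonzero constant, Assumptions 3.1 and 4.6 hold.

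If some phase $k$ never ends, then
$$\Gamma=\{\xi\in C:\xi_2\ge h_k(\xi_1),\ \xi_3\in J\}.$$
Every solution has first coordinate $(-1)^{k+1}$, and all outputs of that phase are at distance at least $1/2$ from the solution set.

If every phase ends, the first coordinate of $o_n$ is above $1/2$ infinitely often and below $-1/2$ infinitely often. So the outputs do not converge. □

By Lemma 5.3(ii), the same conclusion holds when $T_1=I$ and the method instead queries the monotone Lipschitz operator $B=H$.

## 6. Conclusion

We extended the strong convergence theorem of [12], with the necessary proviso about zeros, from Bregman projection onto $\Gamma$ to a variational inequality over $\Gamma$. In particular, the variational inequality and the fixed point problems need not have a common solution. What is required is a Minty inequality relaxed by a gauge of the residual, and the algorithm finds the multiplier itself. Theorem 5.4 shows that some extra hypothesis is unavoidable for deterministic methods. We have not proved a rate of convergence or carried out numerical tests. Whether Theorem 4.3 holds for a variant with a bounded number of stored half-spaces is left open.
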